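# Calibrating an unlabeled camera from a fixed number of frames of a rough texture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration by correlation recovers the directions of a camera's pixels from pairwise statistics, which are exact only for an infinitely long video. We show that, for rough homogeneous scenes, resolution can replace time. Let $n$ unlabeled, evenly spread pixels fill the sphere $\mathbb S^m$, $m\ge2$, or a convex part of it. They record $T$ noiseless frames of an isotropic Gaussian texture with Hölder exponent $H\in(0,1)$. The texture is either redrawn for each frame, or static and seen under random rotations with a bounded joint density. For fixed $T$ and $n\to\infty$, the directions of all pixels can be recovered up to an isometry, field of view included, **if and only if $T\ge 2m/H$**. All but a vanishing fraction of the pixels can be recovered if $T>(m+1)/H$, and this is impossible if $T<m/H$. The estimator is explicit and needs neither the covariance of the scene nor the motion.

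## 1 Introduction

Censi and Scaramuzza [1] calibrate a camera by waving it. Their analysis has two steps. Under uniform motion, the correlation of two pixels depends only on their distance. On a sphere, the order of the distances within a dense set determines the set, and curvature makes even its scale observable.

The first step concerns expectations, so it leaves open how long the camera must be waved. With a fixed number of frames, the empirical correlation of two pixels stays random, and the order of the correlations is not the order of the distances. Adding pixels does not change this.

We prove that a fixed number of frames is nevertheless enough for Gaussian textures, and we find that number. For an ordinary camera ($m=2$) and a texture with exponential covariance ($H=1/2$), **eight frames calibrate every pixel as the resolution grows, and seven do not**. The motion need not be uniform, and the correlation need not be monotone. In exchange, the scene must be rough and statistically homogeneous, and the noise must vanish polynomially in $n$.

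**Related work.** Grossmann, Gaspar and Orabona [2] calibrate from an empirically fitted relation between similarity and angle. The uniqueness theorems for ordinal embedding [3, 4], including the recent spherical ones [5], take the true order of the distances as input.

With a fresh scene in each frame, our model is the Gaussian process latent variable model [6]. The recovery guarantees of Whiteley, Gray and Rubin-Delanchy [7] for that model let the number of frames tend to infinity. The closest result with a fixed number of frames is that of Anderes and Chatterjee [8]. They recover a smooth deformation of the plane from one rough field, using increments along a known pixel grid. Here no grid, adjacency or initial guess is given. We know of no earlier published recovery theorem in this setting.

The proof adapts three known ideas: nonlocal formulas for Sobolev norms [9], their point-cloud versions [10], and the description of a distance through functions of bounded energy density [11]. The last step of the estimator is a variant of the scale recovery of [1].

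## 2 Definitions

Background can be found in [12] for the geometry and in [13, 14] for Gaussian processes. Throughout, $m\ge2$, $0<H<1$, and $d$ is the geodesic distance on $\mathbb S^m$. The positive constants $c,C$ may change from line to line and do not depend on $n$. "W.h.p." means with probability tending to one as $n\to\infty$.

**Definition 1.** A *camera* is a pair $(\Omega,\mu)$. The *field of view* $\Omega$ is either $\mathbb S^m$ or a compact convex subset of an open hemisphere, with nonempty interior. The probability measure $\mu$ on $\Omega$ has a Lipschitz, strictly positive density $\rho$.

**Definition 2.** A sequence of *layouts* $\mathcal S=\{s_1,\dots,s_n\}\subset\Omega$ is *dense* if, for some fixed $\gamma>0$, the set $\Omega$ splits into $n$ cells of measure $1/n$, the $i$-th lying within $n^{-\gamma}$ of $s_i$. It is *separated* if $d(s_i,s_j)\ge cn^{-1/m}$ for $i\ne j$.

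The square grid of a pinhole camera is dense and separated.

**Definition 3.** A *video* of $T$ frames is a continuous random map $y:\Omega\to\mathbb R^T$. The *stream* of pixel $i$ is a vector $Y_i$ with $|Y_i-y(s_i)|\le n^{-\gamma}$. An estimator maps the streams to points $\hat s_i\in\mathbb S^m$. Its errors are

$$\mathsf{err}_\infty=\min_{O}\max_i d(\hat s_i,Os_i),\qquad \mathsf{err}_1=\min_{O}\frac1n\sum_i d(\hat s_i,Os_i),$$

where $O$ ranges over the orthogonal group. No rescaling is allowed.

**Definition 4.** A *texture* of roughness $H$ is a centered isotropic Gaussian field $h$ on $\mathbb S^m$ with two properties. Its spherical harmonic coefficients of degree $l$ have variance $\asymp(1+l)^{-m-2H}$. Moreover, for some $\sigma>0$,

$$\mathbb E(h(s)-h(t))^2=\sigma^2d^{2H}(1+O(d^c)),\qquad d=d(s,t).$$

An example is the restriction to the sphere of a Matérn field of smoothness $H$.

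**Definition 5.** A *Gaussian video* is one of the following. In both cases the rotations $\mathbf R_k$ are independent of the textures.

- *Fresh scenes:* $y_k(s)=h_k(\mathbf R_ks)$, where $h_1,\dots,h_T$ are independent copies of a texture and the rotations are arbitrary.
- *Static scene:* $y_k(s)=h(\mathbf R_ks)$ for a single texture, where $(\mathbf R_1,\dots,\mathbf R_T)$ has a bounded density with respect to Haar measure.

The estimator uses only the following properties, which do not involve Gaussianity.

**Definition 6.** Let $\Delta(s,t)=|y(s)-y(t)|$ and $X(s,t)=\Delta(s,t)/d(s,t)^H$. A video is *rough* with exponent $H$ if the following hold uniformly over pairs of distinct points.

- (R1) $\mathbb EX^q\le C_q$ for every $q\ge1$.
- (R2) $\mathbb P(X\le x)\le Cx^T$ for all $x>0$.
- (R3) There is a random variable $\xi$ with the following property. If $X,X'$ belong to pairs at distances $\delta\ge\delta'$, and $g,g'$ are measurable with values in $[0,1]$, then
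$$|\mathbb Eg(X)-\mathbb Eg(\xi)|\le C\delta^c,\qquad |\mathrm{Cov}(g(X),g'(X'))|\le C(\delta'/\delta)^c.$$

The limit $\xi$ inherits (R1) and (R2).

**Definition 7.** Fix $p\in(1,2)$. Let $L=(\log n)^{1/3}$, $\Lambda=\log L$ and $\Delta_{ij}=|Y_i-Y_j|$. The *energy estimator* has four steps.

1. Let $N$ be the fraction of the $n^2$ ordered pairs with $\Delta_{ij}\le e^{-L^2}$. Put $\hat\kappa=-L^{-2}\log N$ and $w_{ij}=\max(\Delta_{ij},e^{-L})^{-\hat\kappa}$.
2. For $u\in\mathbb R^n$, put
$$v_i=\frac1{nL}\sum_jw_{ij},\qquad e_i(u)=\frac1{nL}\sum_jw_{ij}^{1+p/m}|u_i-u_j|^p.$$
Let $\mathcal U$ be the convex set of $u\in[0,\Lambda]^n$ with $\frac1n\sum_i(e_i(u)-v_i)_+\le\Lambda^{-2m-1}$.
3. Let $A_i$ index the $\lceil n\Lambda^{-1/2}\rceil$ streams nearest to $Y_i$. Put
$$D_{ij}=\max_{u\in\mathcal U}\big(\operatorname{mean}_{A_i}u-\operatorname{mean}_{A_j}u\big).$$
4. For $\alpha\in\{1/n,2/n,\dots,n\}$, let $\hat S\hat S^{\mathsf T}$ be the best positive semidefinite approximation of rank at most $m+1$ to the matrix $[\cos(D_{ij}/\alpha)]$. Let $\hat s_i(\alpha)$ be the normalized rows of $\hat S$, chosen arbitrarily for a zero row. Return the configuration whose $\alpha$ minimizes the *stress*
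$$n^{-2}\sum_{i,j}\big|D_{ij}-\alpha\, d(\hat s_i(\alpha),\hat s_j(\alpha))\big|.$$

The matrix $D$ is symmetric, because $\mathcal U$ is invariant under $u\mapsto\Lambda-u$.

## 3 Main results

**Proposition 8.** *Consider a Gaussian video of roughness $H$ with a fixed number $T$ of frames, and dense layouts.*

1. *If $HT\ge2m$, the energy estimator with $p=3/2$ has $\mathsf{err}_\infty\to0$ in probability.*
2. *If $HT>m+1$, the energy estimator with $p<HT-m$ has $\mathsf{err}_1\to0$ in probability.*
3. *Suppose also that the layouts are separated, the streams are noiseless, and the pixels are numbered in uniformly random order. If $HT<2m$, every estimator has $\mathbb P(\mathsf{err}_\infty\ge c)\ge c$ for all large $n$. If $HT<m$, every estimator has $\mathbb E\,\mathsf{err}_1\ge c$ for all large $n$. This holds even if the estimator knows the set $\mathcal S$, the law of the texture, and the rotations.*

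**Proposition 9.** *Consider a rough video with $HT>m+p$, and dense layouts. The energy estimator has $\mathsf{err}_1\to0$ in probability. If $y$ is almost surely injective, which is the case when $HT>2m$, then $\mathsf{err}_\infty\to0$ in probability.*

These are observability results: we give no rate, and the estimator is not tuned for practical $n$. For the mean error, the range $m\le HT\le m+1$ remains open.

## 4 Proof of Proposition 9

### 4.1 Proof overview

A single $\Delta_{ij}^{1/H}$ measures $d(s_i,s_j)$ only up to a random factor that never concentrates. However, by (R3), these factors are nearly independent at different scales. The weights are chosen so that all scales contribute equally to $e_i(u)$, and the factors then average out. Hence, for smooth $u$, the constraint $e_i(u)\le v_i$ says $|\nabla u|\le\lambda$ for a constant $\lambda$ (Proposition 11).

The main difficulty is that $u$ may depend on the video, and could exploit pairs whose weights happen to be small. Proposition 13 shows that it cannot do so at many scales at once. Thus

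$$\begin{array}{c}\text{smooth }\lambda\text{-Lipschitz}\\ \text{functions}\end{array}\ \subset\ \mathcal U\ \overset{n\to\infty}{\subset}\ \begin{array}{c}\lambda\text{-Lipschitz}\\ \text{functions.}\end{array}$$

Lipschitz functions determine distances, so $D\approx\lambda d$ (Proposition 14). Finally, curvature reveals the unknown factor $\lambda$ (Proposition 16).

### 4.2 Proof details

Put

$$\kappa=\frac mH,\qquad \beta=\frac{m+p}H<T,\qquad \varepsilon=e^{-L},\qquad \delta_0=\varepsilon^{1/H}.$$

A quantity is *negligible* if it is at most $L^{-c}$ w.h.p. It is enough that its mean absolute value be $O(L^{-c})$. Multiplication by a power of $\Lambda$ preserves negligibility.

Let $\iota(s)$ be the index of the cell containing $s$. We identify $u\in\mathbb R^n$ with the function $s\mapsto u_{\iota(s)}$. Define $w=\max(\Delta,\varepsilon)^{-\kappa}$, $\tilde w=\max(\Delta,\varepsilon)^{-\beta}$, and

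$$v(s)=\frac1L\int w(s,t)\,d\mu(t),\qquad e_u(s)=\frac1L\int\tilde w(s,t)|u(s)-u(t)|^p\,d\mu(t).$$

Write $\omega=(s,\theta)$ for a unit tangent vector, and $d\omega=ds\,d\theta$, where $d\theta$ is the uniform probability measure on directions. The geodesic flow $\omega\mapsto\omega_\delta$ preserves $d\omega$. The base point of $\omega_\delta$ is denoted $s_\delta$. In polar coordinates, $dt=c_m\sin^{m-1}\delta\,d\delta\,d\theta$, where $c_m$ is the area of $\mathbb S^{m-1}$. With $c_p=\int|\theta_1|^pd\theta$, set

$$v_0=\frac{c_m}{H}\,\mathbb E\xi^{-\kappa},\qquad \lambda^p=\frac{\mathbb E\xi^{-\kappa}}{c_p\,\mathbb E\xi^{-\beta}}.$$

For an interval $J=[a,b]$ of scales, let $|J|=\log(b/a)$, and let $\nu_J$ be the probability measure $d\delta/(\delta|J|)$ on $J$.

**Lemma 10.** *W.h.p., $w_{\iota(s)\iota(t)}=(1+O(L^{-1/2}))\,w(s,t)$ uniformly. Hence $v_{\iota(s)}$ and $e_{\iota(s)}(u)$ equal $v(s)$ and $e_u(s)$ up to factors of the same form.*

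*Proof:* By (R1) and Kolmogorov's criterion, $y$ is almost surely Hölder of every order below $H$. So w.h.p. $|\Delta_{\iota(s)\iota(t)}-\Delta(s,t)|\le n^{-c}$, which is much smaller than $e^{-L^2}$.

Let $N(x)=\mu^{\otimes2}\{\Delta\le x\}$. By (R2) and $HT>m$,

$$\mathbb EN(x)\le\iint\min(1,Cx^Td^{-HT})\,d\mu\,d\mu\le Cx^\kappa.$$

Conversely, the pairs with $d\le(x/L)^{1/H}$ have measure at least $c(x/L)^\kappa$. By (R1), the expected fraction of them with $\Delta>x$ is at most $C/L$.

Apply both bounds at $x=2^{\pm1}e^{-L^2}$. This gives $\hat\kappa=\kappa+O(\Lambda/L^2)$ w.h.p. The claim follows, because $|\log\max(\Delta,\varepsilon)|\le L$ w.h.p. □

**Proposition 11.** *The quantity $\int|v-v_0\rho|\,d\mu$ is negligible. W.h.p., $\mathcal U$ contains $(f(s_i))_i$ for every smooth $f:\mathbb S^m\to[0,\Lambda]$ with $|\nabla f|\le\lambda$ and $|\nabla^2f|\le\Lambda$.*

*Proof:* The proof relies on Lemma 12 below. Take $J=[\delta_0e^{\sqrt L},e^{-\sqrt L}]$, so that $|J|/L=1/H-O(L^{-1/2})$. For a pair at distance $\delta$, (R2) gives

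$$\mathbb Ew\le C\max(\delta,\delta_0)^{-m},\qquad \mathbb E\tilde w\le C\max(\delta,\delta_0)^{-m-p}.$$

Also $|f(s)-f(t)|\le\lambda\delta$. Therefore the pairs with $\delta\notin J$ contribute to $\int v\,d\mu$ and $\int e_f\,d\mu$ at most a quantity that does not depend on $f$ and has mean $O(L^{-1/2})$. The same is true of the points $s$ within $e^{-\sqrt L}$ of $\partial\Omega$.

For the remaining pairs $(s,s_\delta)$, we have $\rho(s_\delta)\sin^{m-1}\delta=\rho(s)\delta^{m-1}(1+O(\delta))$ and

$$\min(X^{-\kappa},L^{1/4})\le\delta^mw\le X^{-\kappa},$$
$$\delta^m\tilde w\,|f(s_\delta)-f(s)|^p\le X^{-\beta}\big(|\theta\cdot\nabla f(s)|^p+C\Lambda\delta\big).$$

Integrate in polar coordinates, applying Lemma 12 for each $\omega$. The first line gives the claim about $v$. The second gives

$$e_f\le\frac{c_m}H\,\rho\,c_p\lambda^p\,\mathbb E\xi^{-\beta}+r_n=v_0\rho+r_n,$$

where $r_n\ge0$ does not depend on $f$ and $\int r_n\,d\mu$ is negligible.

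Replacing $f(s)$ by $f(s_{\iota(s)})$ changes $e_f$ by at most $Cn^{-\gamma}\varepsilon^{-\beta}$, which is negligible. By Lemma 10, $\frac1n\sum_i(e_i-v_i)_+$ is negligible, uniformly in $f$. So it is below $\Lambda^{-2m-1}$ w.h.p. □

**Lemma 12.** *Let $J\subset(0,e^{-\sqrt L}]$ and $|J|\ge L/2$. For each $\delta\in J$, let $X_\delta$ be the value of $X$ at a deterministic pair at distance $\delta$, chosen measurably. If $0\le g\le M$, then*

$$\mathbb E\Big(\int g(X_\delta)\,d\nu_J-\mathbb Eg(\xi)\Big)^2\le CM^2/L.\tag1$$

*If $0<b<T$, the $\nu_J$-averages of $X_\delta^{-b}$ and of $\min(X_\delta^{-b},L^{1/4})$ are within $CL^{-c}$ of $\mathbb E\xi^{-b}$ in mean absolute value.*

*Proof:* By (R3), the bias in (1) is at most $CMe^{-c\sqrt L}$. The variance is at most

$$CM^2\iint e^{-c|\log(\delta/\delta')|}\,d\nu_J\,d\nu_J\le CM^2/L.$$

For the second claim, use (1) with $M=L^{1/4}$. By (R2), truncating $X_\delta^{-b}$ or $\xi^{-b}$ at $M$ changes its mean by at most $CM^{1-T/b}$. □

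We next need a smoothing operator. Let $K_rf(x)=\int\phi_r(d(x,s))f(s)\,ds$, where the kernel is smooth, nonnegative, of integral one, and supported within distance $r$. It is bounded by $Cr^{-m}$, and its gradient by $Cr^{-m-1}$.

Every unit tangent vector at $x$ extends to an infinitesimal rotation $Z$ with $\cos d(x,s)\le|Z(s)|\le1$. Since $K_r$ commutes with rotations,

$$Z\cdot\nabla K_rf=K_r(Z\cdot\nabla f).\tag2$$

In particular, $K_r$ does not increase Lipschitz constants.

**Proposition 13.** *W.h.p., every $u\in\mathcal U$ is within $C/\Lambda$, in $L^1(\mu)$, of a function with Lipschitz constant $\lambda+o(1)$. The term $o(1)$ does not depend on $u$.*

*Proof:* Put $r=\Lambda^{-2}$ and $q=(1+p)/2$, and let $p',q'$ be the conjugate exponents of $p,q$. Let $\Omega_r$ be the set of points at distance at least $r$ from the complement of $\Omega$. It is convex, and $\mu(\Omega\setminus\Omega_r)\le Cr$.

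By Lemma 10 and Proposition 11, w.h.p. every $u\in\mathcal U$ satisfies

$$\int(e_u-v_0\rho)_+\,d\mu\le2\Lambda^{-2m-1}.\tag3$$

In particular, $\int e_u\,d\mu\le C$. The events used below do not depend on $u$.

*Step 1: $u$ is regular at some very fine scale.* Let $J_*=[\delta_0,\delta_0e^{L/\Lambda}]$ and $X_1=\max(X,1)$. Define

$$I_\delta=\delta^{-m}\iint_{d(s,t)\le\delta}\Big(\frac{|u(s)-u(t)|}\delta\Big)^qd\mu\,d\mu.$$

For any $a\ge0$ we have $a^q\le a^pX_1^{-\beta}+X_1^{\beta q/(p-q)}$. Insert this in $I_\delta$, and average over $\nu_{J_*}$.

The contribution of the second term does not involve $u$ and has bounded mean by (R1). So it is at most $\Lambda$ w.h.p. For the first term, note that $\max(\Delta,\varepsilon)\le\max(d,\delta_0)^HX_1$. Hence

$$X_1^{-\beta}\int_{\max(d,\delta_0)}^\infty\delta^{-m-p}\,\frac{d\delta}\delta\le\tilde w.$$

The first term therefore contributes at most $(L/|J_*|)\int e_u\,d\mu\le C\Lambda$.

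So some $\delta_*\in J_*$ has $I_{\delta_*}\le C\Lambda$. Put $\tilde u=K_{\delta_*}u$. By Jensen's inequality,

$$\|\nabla\tilde u\|_{L^q(\Omega_r)}\le C\Lambda,\qquad \|u-\tilde u\|_{L^q(\Omega_r)}\le C\Lambda\delta_*.\tag4$$

Let $u^*=K_r\tilde u$ on $\Omega_{3r}$. By (4),

$$\|u-u^*\|_{L^1(\Omega_{3r})}\le C\Lambda(r+\delta_*)\le C/\Lambda.$$

It now suffices to prove that $|\nabla u^*|\le\lambda+o(1)$ on $\Omega_{3r}$. Indeed, by convexity $u^*$ is then Lipschitz with that constant. It extends to $\Omega$ with the same constant and with values in $[0,\Lambda]$. The boundary layer adds at most $Cr\Lambda=C/\Lambda$ to the error.

*Step 2: a local energy bound.* Fix $x\in\Omega_{3r}$ and a unit tangent vector at $x$, and extend it to $Z$ as above. Near $x$, put $z=Z/|Z|$ and $\chi=\phi_r(d(x,\cdot))|Z|$. Then $\int\chi\le1$ and $\chi\le C\Lambda^{2m}$. By (2), the derivative to be bounded is

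$$\partial=\int\chi\;z\cdot\nabla\tilde u\,ds.$$

Take $J=[\delta_0e^{2L/\Lambda},e^{-\sqrt L}]$, so that $|J|/L\to1/H$. Define

$$G_\delta(\omega)=\min\big(X(s,s_\delta)^{-\beta},\Lambda\big),\qquad Q_\delta u(\omega)=\frac{u(s_\delta)-u(s)}\delta,$$

and write $\langle F\rangle=\iint F\,\chi(s)\,d\omega\,d\nu_J(\delta)$.

For $\delta\in J$ we have $\tilde w\ge\delta^{-m-p}G_\delta$. On the support of $\chi$, this gives

$$e_u(s)\ge(1-o(1))\frac{c_m}H\rho(s)\iint G_\delta|Q_\delta u|^p\,d\theta\,d\nu_J.$$

Multiply by $\chi/\rho$, integrate, and use (3). We obtain

$$\langle G\,|Qu|^p\rangle\le\mathbb E\xi^{-\kappa}+o(1).\tag5$$

*Step 3: the random weights average out.* Let $\bar G=\mathbb E\min(\xi^{-\beta},\Lambda)$, which tends to $\mathbb E\xi^{-\beta}$. For $\omega$ based in $\Omega_r$, define

$$W_0(\omega)=\int G_\delta(\omega)\,d\nu_J,\qquad W_1(\omega)=\int\!\!\int_0^1G_\delta(\omega_{-\tau\delta})\,d\tau\,d\nu_J.$$

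These functions do not depend on $u$, $x$ or $Z$. By (1), applied for each $\tau$, we have $\mathbb E(W_i-\bar G)^2\le C\Lambda^2/L$ at every $\omega$. Since $|W_i-\bar G|\le\Lambda$, both norms $\|W_i-\bar G\|_{L^{q'}}$ are negligible.

Let $\psi(\omega)=\operatorname{sign}(z\cdot\theta)|z\cdot\theta|^{p-1}$. By symmetry, $\int\psi\,\theta\,d\theta=c_pz$ and $\int|\psi|^{p'}d\theta=c_p$. The bound on $W_0$ gives

$$\langle G\,|\psi|^{p'}\rangle\le c_p\bar G+o(1).\tag6$$

Now consider $\langle G\psi\,Qu\rangle$. By (4), replacing $u$ with $\tilde u$ changes it by at most

$$\Lambda^C\delta_*/\min J\le\Lambda^Ce^{-L/\Lambda}.$$

The quotient $Q_\delta\tilde u(\omega)$ is the average of $\theta\cdot\nabla\tilde u$ along the geodesic from $\omega$ to $\omega_\delta$. The flow preserves $d\omega$, so

$$\langle G\psi\,Q\tilde u\rangle=\int\theta\cdot\nabla\tilde u(s)\int\!\!\int_0^1(\chi\psi\,G_\delta)(\omega_{-\tau\delta})\,d\tau\,d\nu_J\,d\omega.$$

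Only points of $\Omega_r$ contribute. Moreover,

$$|(\chi\psi)(\omega_{-\tau\delta})-(\chi\psi)(\omega)|\le\Lambda^C\delta^{p-1}\le\Lambda^Ce^{-(p-1)\sqrt L}.$$

Up to a negligible error, the integral is therefore $\int(\theta\cdot\nabla\tilde u)\,\chi\psi\,W_1\,d\omega$. By (4) and Hölder's inequality, replacing $W_1$ with $\bar G$ causes another negligible error. Thus

$$\langle G\psi\,Qu\rangle=c_p\bar G\,\partial+o(1).\tag7$$

*Step 4: conclusion.* Apply Hölder's inequality to the left side of (7), using (5) and (6):

$$c_p\bar G\,|\partial|\le(\mathbb E\xi^{-\kappa})^{1/p}(c_p\bar G)^{1/p'}+o(1).$$

This says that $|\partial|\le\lambda+o(1)$. □

**Proposition 14.** *Let $b_i$ be the mean of $d(s_i,s_k)$ over $k\in A_i$. W.h.p., uniformly in $i,j$,*

$$|D_{ij}-\lambda d(s_i,s_j)|\le\lambda(b_i+b_j)+o(1).\tag8$$

*Moreover, $\frac1n\sum_ib_i\to0$ almost surely. If $y$ is injective, then $\max_ib_i\to0$.*

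*Proof:* The cells indexed by $A_i$ have total measure at least $\Lambda^{-1/2}$. Replacing $u\in\mathcal U$ by the Lipschitz function of Proposition 13 thus changes its mean over these cells by $O(\Lambda^{-1/2})$. This gives the upper bound on $D_{ij}$.

For the lower bound, use $f=\lambda K_a\,d(\cdot,s_j)$ with $a=\Lambda^{-1/2}$. It is within $\lambda a$ of $\lambda d(\cdot,s_j)$. By (2), $|\nabla f|\le\lambda$ and $|\nabla^2f|\le C/a$, so Proposition 11 applies.

The ball of radius $C\Lambda^{-1/(2m)}$ around any pixel contains at least $|A_i|$ pixels. By uniform continuity of $y$, there is thus a sequence $x_n\to0$ such that $\Delta(s,s_k)\le x_n$ whenever $k\in A_{\iota(s)}$. Hence

$$b_{\iota(s)}\le n^{-\gamma}+\sup\{d(s,t):\Delta(s,t)\le x_n\}.$$

By compactness, the supremum tends to zero if no other point has the same value of $y$ as $s$. The convergence is uniform in $s$ if $y$ is injective.

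Lemma 15 below, applied to $\{s\}\times\Omega$, and Fubini's theorem show that almost surely this condition holds for almost every $s$. Dominated convergence concludes the proof. □

**Lemma 15.** *Assume (R1) and (R2). Suppose a fixed set $P\subset\Omega\times\Omega$ can be covered by $O(x^{-a})$ balls of radius $x$ as $x\to0$, where $a<HT$. Then almost surely $y(s)\ne y(t)$ for all $(s,t)\in P$ with $s\ne t$. In particular, $y$ is injective if $HT>2m$.*

*Proof:* Choose $H'$ with $a/T<H'<H$, and restrict to pairs with $d(s,t)\ge\eta>0$. By Hölder continuity, a coincidence forces $\Delta\le x^{H'}$ at the center of some covering ball, for all small $x$. By (R2), this has probability at most $C_\eta x^{H'T-a}$, which tends to zero. □

**Proposition 16.** *Suppose that (8) holds and $\frac1n\sum_ib_i\to0$. Then the output of the last step of the estimator satisfies $d(\hat s_i,Os_i)\le Cb_i+o(1)$ uniformly in $i$, for some orthogonal $O$ depending on $n$.*

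*Proof:* First consider any sequence $\alpha\to\lambda$. Let $S$ be the matrix with rows $s_i$, and let $B=[\cos(D_{ij}/\alpha)]$. By (8),

$$|B_{ij}-s_i\cdot s_j|\le C(b_i+b_j)+o(1).$$

Hence $\|B-SS^{\mathsf T}\|_F=o(n)$, and so $\|\hat S\hat S^{\mathsf T}-SS^{\mathsf T}\|_F=o(n)$. The matrix $S^{\mathsf T}S/n$ tends to the positive definite matrix $\int ss^{\mathsf T}d\mu$. The Procrustes bound [15, Lemma 5.4] states that

$$\min_O\|\hat S-SO^{\mathsf T}\|_F\le C\,\|\hat S\hat S^{\mathsf T}-SS^{\mathsf T}\|_F/\sigma_{\min}(S),$$

and the right side is $o(\sqrt n)$.

We have $\hat S=B\hat S(\hat S^{\mathsf T}\hat S)^{-1}$, and the same identity holds for $SO^{\mathsf T}$ with $SS^{\mathsf T}$ in place of $B$. Compare the $i$-th rows, using Cauchy–Schwarz. They differ by at most $Cb_i+o(1)$, and normalization preserves a bound of this form. This proves the claim along such a sequence, and shows that its stress tends to zero.

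It remains to prove that the minimizer $\hat\alpha$ tends to $\lambda$. Its stress also tends to zero, so

$$n^{-2}\sum_{i,j}\big|d(s_i,s_j)-(\hat\alpha/\lambda)\,d(\hat s_i,\hat s_j)\big|\to0.$$

Regard the $\hat s_i$ as points on a sphere of curvature $(\lambda/\hat\alpha)^2$. This curvature stays bounded, because that sphere must have diameter bounded below. Let $\Gamma\ge0$ be a subsequential limit.

Given four interior points of $\Omega$, averaging produces four pixels converging to them whose six distance errors tend to zero. So the four points embed isometrically in the model space of curvature $\Gamma$.

Choose the endpoints of a short arc of length $2\ell$, its midpoint, and a fourth point at distance $\ell$ from the midpoint in a perpendicular direction. In the image, the midpoint is still a midpoint. The fourth point is still equidistant from the endpoints, so the angle is still right.

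In curvature $\Gamma$, a right triangle with both legs $\ell$ has squared hypotenuse $2\ell^2-\Gamma\ell^4/3+O(\ell^6)$. This must agree with its value in curvature $1$ for all small $\ell$. Hence $\Gamma=1$. □

Propositions 14 and 16, applied along almost surely convergent subsequences, prove Proposition 9.

## 5 Proof of Proposition 8

### 5.1 Proof overview

Proposition 17 shows that Gaussian videos are rough. Proposition 9 then gives part 2, and part 1 when $HT>2m$. At $HT=2m$ only injectivity is missing, and Proposition 19 supplies it.

Part 3 is Proposition 20. The neighbors of a pixel predict its stream only to a precision of order $n^{-H/m}$. If two distant pixels have streams that close, exchanging them barely changes the likelihood. The expected number of such pairs is of order $n^{2-HT/m}$, which explains the threshold.

### 5.2 Proof details

**Proposition 17.** *Every Gaussian video is rough.*

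*Proof:* We use Lemma 18 below. Fix a pair at distance $\delta$, and condition on the rotations. The vector $(y(s)-y(t))/(\sigma\delta^H)$ is centered Gaussian, and its covariance $\Sigma$ is bounded. This gives (R1). We claim that

$$\mathbb E(\det\Sigma)^{-1/2}\le C,\qquad \mathbb E\|\Sigma-I\|\le C\delta^c.\tag9$$

For fresh scenes, $\Sigma$ is a multiple of $I$, and (9) follows from Definition 4 and Lemma 18(a).

For a static scene, we may replace the rotations by independent Haar rotations, at the cost of a constant factor. Let $r_k$ be the distance from $\mathbf R_ks$ to the points $\mathbf R_js,\mathbf R_jt$ with $j<k$. Write the determinant as a product of successive conditional variances. Lemma 18(a) gives

$$(\det\Sigma)^{-1/2}\le C\prod_{k\ge2}(1+r_k^{-H}).$$

Integrate over $\mathbf R_T,\mathbf R_{T-1},\dots$ in turn. Each integral is bounded, because $H<m$. The second bound in (9) follows from Definition 4 and Lemma 18(c).

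The first bound in (9) gives (R2). The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ is at most $C\|\Sigma-I\|$. So the second bound gives the first half of (R3), with $\xi=\sigma|\mathcal N(0,I)|$.

Now take a second pair at distance $\delta'\le\delta$, with covariance $\Sigma'$. The maximal correlation between functions of two jointly Gaussian vectors equals their largest canonical correlation [14, Chapter 10]. By Lemma 18(b), the conditional covariance of $g(X)$ and $g'(X')$ is therefore at most

$$\min\big(1,\;C(\delta'/\delta)^c(\det\Sigma\,\det\Sigma')^{-1/2}\big)$$

in absolute value. Use $\min(1,x)\le\sqrt x$, Cauchy–Schwarz and (9) to bound its mean by $C(\delta'/\delta)^{c/2}$.

Finally, the conditional mean of $g'(X')$ is within $C\delta'^c$ of a constant in $L^1$. So the covariance of the two conditional means is $O(\delta'^c)$. This completes (R3). □

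**Lemma 18.** *A texture has the following properties.*

*(a) Given values of $h$ at distance at least $r$ from $s$, the conditional variance of $h(s)$ is at least $cr^{2H}$.*

*(b) Any two increments across distances $\delta'\le\delta$ have covariance at most $C(\delta\delta')^H(\delta'/\delta)^c$ in absolute value.*

*(c) For a Haar rotation $\mathbf R$ and $d(s,t)=\delta$, the covariance of $h(s)-h(t)$ and $h(\mathbf Rs)-h(\mathbf Rt)$, given $\mathbf R$, has mean square at most $C\delta^{4H+c}$.*

*Proof:* Part (a) is strong local nondeterminism; see [16] for $\mathbb S^2$. The Cameron–Martin space of $h$ is the Sobolev space of order $m/2+H$. It contains a bump $\varphi$, supported within distance $r$ of $s$, with $\varphi(s)=1$ and $\|\varphi\|^2\le Cr^{-2H}$. For points $t_k$ outside its support, Cauchy–Schwarz gives

$$1\le\|\varphi\|^2\,\mathrm{Var}\Big(h(s)-\sum_ka_kh(t_k)\Big)$$

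for all coefficients $a_k$.

The degree-$l$ part of an increment across $\delta$ has variance

$$V_l\le C(1+l)^{-1-2H}\min(1,l^2\delta^2).$$

For (b), split both increments at degree $l_0=(\delta\delta')^{-1/2}$. The low part of the short increment has variance at most $C\delta'^2l_0^{2-2H}$. The high part of the long increment has variance at most $Cl_0^{-2H}$. The covariance is thus at most $C(\delta^H\delta'l_0^{1-H}+l_0^{-H}\delta'^H)$, which gives the claim.

In (c), the covariance is $\sum_lV_l\langle\mathbf Rf_l,f_l\rangle$ for unit-norm harmonics $f_l$ of degree $l$. By Schur orthogonality, its mean square is at most

$$\sum_lV_l^2\le\max_lV_l\sum_lV_l\le C(\delta^{1+2H}+\delta^2)\,\delta^{2H}.\qquad\square$$

The next statement is the analogue, for our videos, of the absence of double points in the critical dimension, proved by Talagrand [17] and extended in [18]. Its proof follows their covering idea.

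**Proposition 19.** *If $HT=2m$, a Gaussian video is almost surely injective.*

*Proof:* For a static scene, call a pair $s\ne t$ *exceptional* if two of the $2T$ points $\mathbf R_ks,\mathbf R_kt$ coincide. Then, for some $j\ne k$, the rotation $\mathbf R_j^{-1}\mathbf R_k$ maps $s$ to $t$ or fixes one of them.

To prove that an event is null, we may assume that the rotations are independent and Haar distributed. Given $\mathbf R_j$ and $\mathbf R_k$, the corresponding exceptional pairs are covered by $O(x^{-m})$ balls of radius $x$. The other $T-2$ frames form a Gaussian video, and $H(T-2)>m$. By Lemma 15, no exceptional pair has $y(s)=y(t)$. For fresh scenes, we call no pair exceptional.

Now condition on the rotations. Cover the remaining pairs by countably many products $Q=U\times V$ of small closed coordinate cubes. Choose them so that $U$ and $V$ are disjoint and, for a static scene, all the sets $\mathbf R_kU,\mathbf R_kV$ are disjoint. Put $F(s,t)=y(s)-y(t)$. We first show that $F(Q)$ has Lebesgue measure zero almost surely.

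For a dyadic subcube $Q'$ of generation $j$, let $\mathsf{osc}(Q')=2^{jH}\operatorname{diam}F(Q')$. The rescaled increments of $F$ on $Q'$ form a Gaussian process whose covering numbers at scale $x$ are $O(x^{-2m/H})$, uniformly in $Q'$. For such processes, Dudley's bound and Talagrand's small-ball bound [13, Chapters 6 and 7] give

$$\mathbb E\,\mathsf{osc}(Q')^{2T}\le C,\qquad \mathbb P(\mathsf{osc}(Q')\le\eta)\ge c(\eta)>0\quad\text{for every }\eta>0.$$

Fix a point of $Q$, and consider the lower limit of $\mathsf{osc}$ along the dyadic cubes containing it. Since $H<1$, this limit is unchanged when finitely many harmonic coefficients are modified. By the zero–one law it is almost surely constant, and by the small-ball bound the constant is zero.

Cover $Q$ by the maximal cubes of generation at most $j$ with $\mathsf{osc}\le\eta$, together with the leftover cubes of generation $j$. Because $HT=2m$, the image of a cube $Q'$ has volume at most $C\,\mathsf{osc}(Q')^T\operatorname{vol}(Q')$. The first family thus contributes at most $C\eta^T$. By Cauchy–Schwarz, the expected contribution of the second is at most

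$$C\int_Q\mathbb P(\zeta\text{ lies in a leftover cube})^{1/2}\,d\zeta,$$

which tends to zero as $j\to\infty$. Letting $\eta\to0$ shows that $F(Q)$ is null.

By Fubini's theorem, $\mathbb P(x\in F(Q))=0$ for some $x\in\mathbb R^T$. By the disjointness above, adding suitable smooth functions to the textures shifts $F$ on $Q$ by the constant $-x$. Smooth functions belong to the Cameron–Martin space, so this shift preserves null events. Hence $\mathbb P(0\in F(Q))=0$. □

**Proposition 20.** *Part 3 of Proposition 8 holds.*

*Proof:* List the positions as $x_1,\dots,x_n$, and put $\varrho=n^{-1/m}$. In this proof, $Y_a=y(x_a)$ is indexed by position. The estimator sees the rows of the array $Y$ in uniformly random order.

*Step 1: choice of positions.* Fix two small disjoint closed balls $U,V$ in the interior of $\Omega$. Each contains at least $cn$ positions.

For a static scene, take the balls so small that, with probability at least $3/4$, the $2T$ sets $\mathbf R_kU,\mathbf R_kV$ are at mutual distance at least $c$. Call a position $a$ *clear* if each $\mathbf R_kx_a$ is at distance at least $\epsilon\varrho$ from all the points $\mathbf R_jx_b$ with $j\ne k$. A position fails to be clear with probability $O(\epsilon^m)$. So, for small fixed $\epsilon$, with probability at least $3/4$ half of the positions in each ball are clear. Condition on rotations satisfying both events. For fresh scenes, call every position clear.

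Below, $a$ and $b$ range over the clear positions in $U$ and $V$, respectively. By separation and Lemma 18(a), each entry of $Y_a$ or $Y_b$ has conditional variance at least $c\varrho^{2H}$ given all other entries of $Y$.

Let $E_{ab}=\{|Y_a-Y_b|\le\varrho^H\}$. Taking successive conditional variances and using Lemma 18(a) again gives

$$\mathbb P(E_{ab})\asymp\varrho^{HT},\qquad \mathbb P(E_{a'b'}\mid E_{ab})\le C\Big(\frac{\varrho}{\max(\varrho,\,d(x_a,x_{a'}),\,d(x_b,x_{b'}))}\Big)^{HT}.\tag{10}$$

*Step 2: exchanging two streams.* By compactness, there is $\eta>0$ such that $\int|d(x,\cdot)-d(x',\cdot)|\,d\mu\ge3\eta$ for all $x\in U$ and $x'\in V$. Let $\hat s_k$ denote the estimate for the pixel at position $k$. Say that position $i$ is *missed* if

$$\frac1n\sum_k|d(\hat s_i,\hat s_k)-d(x_i,x_k)|>\eta.$$

If some position is missed, then $\mathsf{err}_\infty\ge\eta/2$. Also, $\mathsf{err}_1$ is at least $\eta/2$ times the fraction of missed positions.

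Let $\varphi_i(Y)$ be the probability, given $Y$, that $i$ is missed. Let $\tau$ exchange rows $a$ and $b$. The arrays $Y$ and $\tau Y$ can be coupled to give the estimator the same input. The stream $Y_a$ lies at $x_a$ in the first array and at $x_b$ in the second, and its estimate cannot fit both. So, for large $n$,

$$\varphi_a(Y)+\varphi_b(\tau Y)\ge1.\tag{11}$$

Let $\Sigma$ now be the covariance of the whole array, and write $Y=Y^\perp+M(Y_a-Y_b)$, where $Y^\perp$ is independent of $Y_a-Y_b$. Rows $a$ and $b$ of $Y^\perp$ are equal, so $\tau Y^\perp=Y^\perp$.

The difference of these two rows has the same law in $Y$ as in $\tau Y$. Given that it equals $z$, the two arrays have the laws of $Y^\perp+Mz$ and $Y^\perp-\tau Mz$. These Gaussian laws differ by the shift $2Mz-\bar z$, where $\bar z$ has $z$ in row $a$, $-z$ in row $b$, and zeros elsewhere.

We measure this shift in the norm given by $\Sigma^{-1}$. The vector $Mz$ has norm at most $C|z|$, since the covariance of $Y_a-Y_b$ is bounded below. The diagonal entries of $\Sigma^{-1}$ are reciprocals of conditional variances, so $\bar z$ has norm at most $C\varrho^{-H}|z|$. For $|z|\le\varrho^H$, the shift therefore has bounded norm, and the two conditional laws have total variation distance at most $1-c$. Together with (11), this gives

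$$\mathbb E\big[(\varphi_a+\varphi_b)\mathbf 1_{E_{ab}}\big]\ge c\,\mathbb P(E_{ab}).\tag{12}$$

*Step 3: counting.* By separation, a ball of radius $x\ge\varrho$ contains at most $C(x/\varrho)^m$ positions.

Suppose $HT<2m$, and let $N=\sum_{a,b}\mathbf 1_{E_{ab}}$. Summing (10) over dyadic distances gives $\mathbb EN\asymp\varrho^{HT-2m}$ and $\mathbb EN^2\le C(\mathbb EN)^2$. Let $\Phi$ be the probability, given $Y$, that some position is missed. Summing (12) gives $\mathbb E[\Phi N]\ge c\,\mathbb EN$. By Cauchy–Schwarz, $\mathbb E\Phi\ge c$.

Suppose $HT<m$. Let $N_a=\sum_b\mathbf 1_{E_{ab}}$, and define $N_b$ symmetrically. Now (10) gives $\mathbb EN_i^2\le C\varrho^{2(HT-m)}$ for every clear position $i$ in either ball. Summing (12) and applying Cauchy–Schwarz gives

$$cn\,\varrho^{HT-m}\le\sum_i\mathbb E[\varphi_iN_i]\le C\varrho^{HT-m}\sum_i(\mathbb E\varphi_i)^{1/2}.$$

So the expected fraction of missed positions is at least $c$.

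The rotations on which we conditioned have probability at least $1/2$, so both bounds also hold unconditionally. □
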